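\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\I}{\mathcal I}
\newcommand{\En}{\mathcal E}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}
\title{The Number of Tests Needed to Locate\\ an SIR Source on a Regular Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu and Ying showed that the source of a sufficiently infectious Susceptible-Infected-Recovered (SIR) outbreak on a regular tree can be located within a constant distance from a complete snapshot, even though recovered nodes look susceptible. This paper determines how much of the snapshot must be read. We consider a supercritical outbreak of age $t$ with known parameters, on a regular tree whose node labels carry no information. A detector starts from one uniformly chosen infected node and adaptively tests whether other nodes are infected. We find an explicit $\kappa>0$ such that constant error requires $\Omega(e^{\kappa t})$ tests. Given an upper bound $n$ on the age, $n^{O(1)}e^{\kappa n}$ tests suffice, so the lower bound is tight up to a polynomial factor. If tests also recognize recovered nodes, then $n^{O(1)}$ tests suffice. For a budget of $e^{\beta t}$ infection tests with $0<\beta<\kappa$ and $t$ known, we show that the optimal error is linear in $t$ and find its exact slope.
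\end{abstract}

\section{Introduction}
An outbreak is often noticed through a single case, long after it began. An investigator who wants to find its origin can then test further individuals or machines, but each test has a cost. Moreover, many tests reveal only a current infection. A patient who has recovered, or a user who has deleted a rumor, looks the same as one who was never reached.

Zhu and Ying \cite{ZY} studied source detection with this kind of observation in the discrete-time SIR model, with infection probability $q$ and recovery probability $p$. Their estimator is a Jordan infection center, that is, a node minimizing the largest distance to an infected node. On a $(g+1)$-regular tree with $g>2$ and $gq>1$, they proved that its error is at most a constant $d_\epsilon$ with probability $1-\epsilon$, whatever the age $t$ of the outbreak. Thus hiding the recovered nodes does not prevent accurate detection. The estimator, however, takes the state of every node as input.

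In this paper, we ask how far that input can be reduced while keeping the guarantee. Measured in tests, the cost of hiding the recovered nodes turns out to be exponential in $t$, and we compute its exponent.

\subsection{Main Results}
We assume throughout that $g\ge2$, $0<q<1$, $0<p\le1$, and
\[
m:=b+gq>1,\qquad\text{where } b=(1-p)(1-q).
\]
This says that the outbreak can survive, and it holds whenever $gq>1$. Define
\begin{equation}\label{eq:kappa}
\lambda=b+q,\qquad \alpha=\frac{gq}{m},\qquad
\kappa=\max_{\lambda\le s\le1}\ \frac{\log g\,\log(1/s)}{\log\big(gq/(s-b)\big)}.
\end{equation}
The detector knows $g,p,q$, receives one uniformly chosen infected node, and learns nothing from node labels. All results are conditional on the snapshot containing an infected node.

\begin{itemize}
\item Suppose a detector makes at most $N$ infection tests, and let $\Delta=t-\kappa^{-1}\log N$. As $\Delta\to\infty$, its error is at least $(1-o(1))\alpha\Delta$ with probability tending to one, even if it is adaptive, randomized and knows $t$. Hence constant error requires $\Omega(e^{\kappa t})$ tests (Theorem~\ref{thm:lower}).

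\item We give a backward probing algorithm that takes an upper bound $n$ on $t$. For large $n$, it has error at most $d_\epsilon$ with probability $1-\epsilon$ and uses $n^{O(1)}e^{\kappa n}$ infection tests. If a test also distinguishes recovered from susceptible nodes, it uses only $n^{O(1)}$ tests (Theorem~\ref{thm:upper}).

\item With $e^{\beta t}$ infection tests, where $0<\beta<\kappa$ and $t$ is known, the optimal error is $\big(\alpha(1-\beta/\kappa)+o(1)\big)t$ (Theorem~\ref{thm:tradeoff}).
\end{itemize}

The exponent has two regimes. If $g^q\lambda^\lambda\ge1$, then $e^{\kappa}=1/(1-p+pq)$, which does not depend on the degree. Otherwise $e^\kappa$ is strictly larger. Both regimes occur under the hypotheses of \cite{ZY}.

\subsection{Related Work}
Source detection from a complete snapshot was studied without recovery in \cite{SZ,KL}, with recovery in \cite{ZY}, and for $p=1$ in \cite{BHKKR}. Three lines of work restrict the observations.
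\begin{itemize}
\item In \cite{ZY2,LTL}, infected nodes are reported at random. In particular, \cite{ZY2} keeps the constant-distance guarantee for a fixed reporting probability. Such a sample still contains a constant fraction of the infected nodes, and the cost of finding them is not counted.

\item Adaptive queries have been studied when the answers include infection times \cite{LOT} or possibly false statements about the source and the direction of spread \cite{Choi}. The setting closest to ours is \cite{OVNT}, where contact tracing starts from one patient and is hindered by asymptomatic cases. Our infection tests reveal nothing about the past of a node.

\item In \cite{SP}, every node produces a noisy signal in every slot, and the quantity minimized is the number of slots.
\end{itemize}
We are not aware of an earlier determination of the number of tests needed in the observation model of \cite{ZY}. Local search for the root of a different random structure, a preferential attachment graph, is studied in \cite{FP}.

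Several of our tools are classical. Measuring a tree by random descents goes back to Knuth \cite{Knuth}, and we handle the initial case by size-biasing \cite{LPP}. The exponential tilting is that of branching random walks \cite{Biggins}, and the two regimes of $\kappa$ correspond to the freezing transition of \cite{DS}. Lemma~\ref{lem:density} uses a standard barrier and cyclic shift argument, as in \cite{ABR}.

\section{Problem Formulation}
\subsection{The SIR Model on a Regular Tree}
Root the infinite $(g+1)$-regular tree at the source $v^*$, and write $|x|=d(v^*,x)$ for the depth of $x$. In each slot, an infected node infects each susceptible neighbor with probability $q$ and then recovers with probability $p$.

Equivalently, give each node $x$ independent geometric variables $R_x$ and $G_x$ on $\{1,2,\dots\}$, with parameters $p$ and $q$. The \emph{delay} of a child $y$ of $x$ is $\omega_y=G_y$ if $G_y\le R_x$, and $\omega_y=\infty$ otherwise. Delays along a descending path are independent, with
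\[
\PP(\omega=j)=qb^{j-1},\qquad j\ge1.
\]
The infection time $T(x)$ is the sum of the delays from $v^*$ to $x$. The set of nodes infected at the snapshot is
\[
\I=\{x:T(x)\le t<T(x)+R_x\}.
\]

The \emph{age} of $x$ is $a_x=t-T(x)$. Let $\I(x)$ be the part of $\I$ in the subtree of $x$, and call $x$ \emph{live} if $\I(x)\ne\emptyset$. The \emph{cluster} of $x$ consists of $x$ and the descendants joined to it by finite delays. Away from the source it is a Galton--Watson tree with mean offspring $gq/(1-b)>1$. Let $\pi>0$ be the probability that this tree is infinite.

We write $\PP_a$ for the law of the outbreak on a $g$-ary tree whose root has age $a\ge0$. A \emph{property} of a node is an event determined by its age and by the outbreak in its subtree. Only nodes $x\ne v^*$ with $a_x\ge0$ can have a property. The letters $C,c$ denote positive constants that depend only on $g,p,q$ and may change from line to line.

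\subsection{Source Detection by Adaptive Testing}
Condition on $\I\ne\emptyset$ and choose the \emph{index case} $o$ uniformly from $\I$. We write $\Pr$ for the resulting law and $\PP$ for the unconditioned law. The \emph{line} is the path $o=x_0,x_1,\dots,x_\ell=v^*$.

Every node lists its neighbors in an independent uniformly random order. The detector refers to a node by its \emph{address}, the sequence of choices along the path to it from $o$. Each choice is a rank among the neighbors other than the preceding node. Addresses therefore give no hint of the direction of the source, just as in a finite regular graph of large girth with a uniformly random source.

A \emph{binary test} of $x$ reveals whether $x\in\I$. This is one entry of the snapshot of \cite{ZY}. A \emph{three-state test} reveals whether $x$ is susceptible, infected or recovered at time $t$. A detector may test any nodes, adaptively and using randomness, and then outputs a node $\hat v$. Its error is $d(\hat v,v^*)$.

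\subsection{The Test Exponent}
Let $\theta_0=\log(1/\lambda)>0$. For $0\le\theta\le\theta_0$, define
\[
\Lambda(\theta)=\log\big(g\,\EE[e^{\theta\omega};\omega<\infty]\big)=\log\frac{gq}{e^{-\theta}-b}.
\]
This function is convex and increasing, with $\Lambda(0)>0$ and $\Lambda(\theta_0)=\log g$. By (\ref{eq:kappa}), $\kappa=\log g\cdot\max_\theta\theta/\Lambda(\theta)$. Fix a maximizer $\theta_*>0$, and put $\Lambda_*=\Lambda(\theta_*)$ and $\mu=\Lambda'(\theta_*)\ge1$.

The derivative of $\theta/\Lambda(\theta)$ has the sign of $\Lambda-\theta\Lambda'$. Hence $\Lambda_*\ge\theta_*\mu$, with equality unless $\theta_*=\theta_0$. Checking the two cases gives
\begin{equation}\label{eq:identity}
0\le\Lambda_*-\theta_*\mu=\log g-\mu\kappa .
\end{equation}
The function $\Lambda-\theta\Lambda'$ is nonincreasing, and $\Lambda'(\theta_0)=\lambda/q$. It follows that $\kappa=\theta_0$ if $g^q\lambda^\lambda\ge1$, and $\kappa>\theta_0$ otherwise.

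\section{A Lower Bound on the Number of Tests}
We first describe the line of the index case. We then show that a small set of nodes is unlikely to contain an infected node of an old subtree. A detector with too few tests therefore receives only negative answers from the subtrees attached near the source, and must guess that part of the line.

\subsection{The Outbreak and the Index Case}
\begin{lemma}\label{lem:basic}
The following hold under $\PP_a$ for every $a\ge0$, with times measured from the infection of the root.
\begin{enumerate}
\item[(i)] If $a<T(y)<\infty$, then the path from the root to $y$ meets $\I$. In particular, a root with an infinite cluster is live, so $\PP_a(\text{live})\ge\pi$.
\item[(ii)] The cluster is finite with more than $k$ nodes with probability at most $Ce^{-ck}$. The root is live with a finite cluster with probability at most $Ce^{-ca}$.
\item[(iii)] $cm^a\le\EE_a|\I|\le Cm^a$ and $\EE_a|\I|^2\le Cm^{2a}$.
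\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let $x$ be the last node on the path with $T(x)\le a$. The next node is infected after time $a$ and no later than $T(x)+R_x$. Hence $x\in\I$.

For (ii), explore the cluster one node at a time. If it has exactly $j$ nodes, then the first $j$ offspring counts sum to $j-1$. These counts are independent and bounded with mean above one, so Hoeffding's inequality gives the first bound. If the root is live, the variables $R_x$ in the cluster sum to more than $a$. Thus either the cluster has more than $pa/2$ nodes, or $\lfloor pa/2\rfloor$ independent copies of $R$ sum to more than $a$. This gives the second bound.

For (iii), the expected number of nodes with $T=s$ has generating function
\[
\Big(1-\frac{gqz}{1-bz}\Big)^{-1}=\frac{1-bz}{1-mz}.
\]
It therefore equals $gqm^{s-1}$ for $s\ge1$. Since $\I$ contains the nodes with $T=a$ and only nodes with $T\le a$, the first moment bounds follow. Next, note that
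\begin{equation}\label{eq:spine}
g\,m^{-j}\,\PP(\omega=j)=\alpha(1-\alpha)^{j-1},\qquad\text{so}\qquad g\,\EE m^{-\omega}=1 .
\end{equation}
Let $u_a=m^{-2a}\EE_a|\I|^2$. Condition on the root's variable $R$ and on the delays of its children. The subtrees of the children are then independent, so
\[
u_a\le C+g\,\EE[m^{-2\omega}]\max_{s<a}u_s\le C+m^{-1}\max_{s<a}u_s .
\]
Hence $u_a$ is bounded.
\end{proof}

On the full tree we likewise have $\PP(\I\neq\emptyset)\ge\pi$ and $\EE|\I|\le Cm^t$.

\begin{lemma}\label{lem:index}
Fix $\epsilon>0$. The constants $D,K,K'$ below do not depend on $t$.
\begin{enumerate}
\item[(i)] Suppose a property has $\PP_a$-probability at least $c_1>0$ for all $a\ge1$. There is $D$ such that, for $t>D$, some node $y$ with $T(y)\le D$ has the property with $\Pr$-probability at least $1-\epsilon$.
\item[(ii)] There is $K$ such that, for any events $F(x)$ indexed by the nodes and not involving the choice of $o$,
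\[
\Pr(F(o))\le\epsilon+Km^{-t}\sum_x\PP(x\in\I,\ F(x)).
\]
\item[(iii)] For each $\delta>0$ there is $K'$ such that, with $\Pr$-probability at least $1-\epsilon$, every node $y$ on the line satisfies
\[
\big|T(y)-|y|/\alpha\big|+R_y\le\delta|y|+K'.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), choose $j$ with $(1-c_1)^j\le\pi\epsilon/3$. If the cluster of $v^*$ is infinite, its generation sizes tend to infinity almost surely. So there are $k\ge1$ and $D$ such that, outside an event of probability $\pi\epsilon/3$, an infinite cluster has at least $j$ nodes of depth $k$ with $T\le D$. Given their infection times, these nodes have the property independently. Finally, enlarge $D$ so that the probability of a finite outbreak lasting beyond time $D$ is at most $\pi\epsilon/3$. Dividing by $\PP(\I\ne\emptyset)\ge\pi$ proves (i).

By Lemma~\ref{lem:basic}(iii) and the Paley--Zygmund inequality, (i) applies to the property $|\I(y)|\ge cm^{a_y}$ for some $c\le1$. Thus $\Pr(|\I|\ge cm^{t-D})\ge1-\epsilon$, which is trivially true for $t\le D$ as well. On this event, each infected node is chosen as $o$ with probability at most $m^{D-t}/c$. This proves (ii).

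For (iii), note that $\EE[|\I(y)|\mid T(y),R_y]\le Cm^{t-T(y)}$. Let $S_i$ be a sum of $i$ independent geometric variables with parameter $\alpha$, independent of $R$. By (\ref{eq:spine}),
\[
\sum_{|y|=i}\EE\big[|\I(y)|;\ y\text{ violates the bound}\big]
\le Cm^t\,\PP\big(|S_i-i/\alpha|+R>\delta i+K'\big).
\]
By a Chernoff bound, the last probability decays exponentially in $i+K'$, at a rate depending on $\delta$. Sum over $i$, apply (ii) with $\epsilon/2$, and take $K'$ large.
\end{proof}

\subsection{The Error of an Arbitrary Detector}
\begin{lemma}\label{lem:hit}
Let $\gamma=\Lambda_*/\log g>0$. For every fixed set $A$ of at most $N$ nodes, where $N\ge1$,
\[
\PP_a(A\cap\I\ne\emptyset)\le C\,(Ne^{-\kappa a})^{\gamma}.
\]
\end{lemma}
\begin{proof}
Put $\psi=e^{\Lambda_*}/g\le1$. We have $\EE e^{\theta_*R}<\infty$, because $e^{-\theta_*}\ge\lambda>1-p$. An infected node $x$ satisfies $a<T(x)+R_x<\infty$. By Markov's inequality, a node of depth $j$ is therefore infected with probability at most $C\psi^je^{-\theta_*a}$.

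Let $k=\lceil\log_gN\rceil$. Count all nodes of depth at most $k$, together with the deeper nodes of $A$. This gives
\[
\PP_a(A\cap\I\ne\emptyset)\le Ce^{-\theta_*a}\Big(\sum_{j\le k}e^{j\Lambda_*}+N\psi^k\Big)\le Ce^{-\theta_*a}N^\gamma .
\]
The lemma follows since $\theta_*=\gamma\kappa$.
\end{proof}

\begin{thm}\label{thm:lower}
For all $\delta,\epsilon\in(0,1)$ there is $\Delta_0$ with the following property. Suppose $N\ge1$ and $\Delta=t-\kappa^{-1}\log N\ge\Delta_0$. Then every detector making at most $N$ binary tests, even one that knows $t$, satisfies
\[
\Pr\big(d(\hat v,v^*)\ge(1-\delta)\alpha\Delta\big)\ge1-\epsilon .
\]
In particular, for fixed $d$, achieving error at most $d$ with probability $1/2$ requires $\Omega(e^{\kappa t})$ binary tests.
\end{thm}
\begin{proof}
Set
\[
D=\lfloor(1-\delta/2)\alpha\Delta\rfloor,\qquad s=(1-\delta/4)\Delta<t,\qquad k=\lfloor\delta\alpha\Delta/4\rfloor .
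\]

{\bf Step 1:} Let $H(x)$ be the event that $|x|\ge D$ and that every ancestor $y$ of $x$ with $|y|<D$ has $T(y)+R_y\le s$. Apply Lemma~\ref{lem:index}(iii) with $\delta/8$ and $\epsilon/3$. For large $\Delta$, its conclusion implies $T(y)+R_y\le s$ for all nodes on the line of depth less than $D$. These nodes have recovered by time $t$, so $o$ is not one of them. Hence $\Pr(H(o))\ge1-\epsilon/3$.

{\bf Step 2:} Fix $x$ with $|x|\ge D$, and let $u$ be the node of depth $D$ on the path from $v^*$ to $x$. Start the detector at $x$. In a \emph{censored run}, answer tests in the subtree of $u$ truthfully and all other tests negatively. Let $A$ be the set of nodes outside that subtree tested in this run. If $A\cap\I=\emptyset$, the true run with the same coins coincides with the censored run.

Condition on the detector's coins, all neighbor orders, all variables in the subtree of $u$, the variables $R_y$ of the $D$ strict ancestors of $u$, and the delays of all their children. This determines $A$, $H(x)$ and whether $x\in\I$.

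On $H(x)$, those ancestors are not in $\I$. They have at most $gD$ children off the path to $u$. Each such child is either never infected or has age at least $t-s$, and the variables inside its subtree have not been revealed. By Lemma~\ref{lem:hit}, the conditional probability that $A$ meets $\I$ is at most
\[
CD\,(Ne^{-\kappa(t-s)})^\gamma=CD\,e^{-\gamma\kappa\delta\Delta/4}.
\]

{\bf Step 3:} The output address of the censored run and the event $\{x\in\I\}$ are jointly independent of the neighbor orders at the strict ancestors of $u$. To end at depth at most $D-1-k$, the address must lead to the parent of $u$ and then take $k$ further steps toward $v^*$. Each of these steps has conditional probability $1/g$.

{\bf Step 4:} Let $F(x)$ be the event that $H(x)$ holds and the true run from $x$ has error at most $D-1-k$. Steps 2 and 3 give
\[
\PP(x\in\I,F(x))\le\PP(x\in\I)\big(g^{-k}+CDe^{-\gamma\kappa\delta\Delta/4}\big).
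\]
The last factor tends to zero as $\Delta\to\infty$. By Lemma~\ref{lem:index}(ii) with $\epsilon/3$ and the bound $\EE|\I|\le Cm^t$, we get $\Pr(F(o))\le2\epsilon/3$ for large $\Delta$. For such $\Delta$ we also have $D-1-k\ge(1-\delta)\alpha\Delta$. Together with Step 1, this proves the theorem.
\end{proof}

\section{Backward Probing Algorithm}\label{sec:alg}
The algorithm estimates the ages of nearby nodes and moves toward the oldest one. We describe it in terms of branch queries, and then explain how tests answer them.

For adjacent nodes $x,y$, the \emph{branch} $(x,y)$ is the component containing $y$ after the edge $xy$ is removed. It is \emph{live} if it meets $\I$, and a \emph{branch query} asks whether it is live. We call it \emph{downward} if $y$ is a child of $x$, and \emph{upward} otherwise. The algorithm is not told which is the case.

A \emph{probe} of a live branch $(x,y)$ starts at $y$. At each node it queries the $g$ branches leading further from $x$ and enters a uniformly chosen live one. It stops when there is none, or after $3n$ steps.

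For a live node $y\ne v^*$, consider probes of the downward branch with root $y$. When $t\le n$ these are never cut off. Given the outbreak, let $h(y)$ be the expected number of steps, and let $w_y(z)$ be the probability of visiting $z$. Define
\[
\En(y)=\sum_zw_y(z)^2 .
\]
This is the expected number of nodes shared by two independent probes. Lemma~\ref{lem:probe} shows that $h(y)$ is typically within a constant of $\nu a_y$, for a constant $\nu$. It also shows that $h(y)$ is very unlikely to be much larger when $\En(y)$ is bounded. The algorithm therefore uses only branches whose probes separate quickly.

Let $M$ be the constant of Lemma~\ref{lem:probe}. To \emph{score} a node $x$, query its $g+1$ branches and run $n^3$ independent pairs of probes in each live one. Let $\hat h$ be the average number of steps and $\hat\En$ the average number of shared nodes. A live branch is \emph{trusted} if $\hat\En\le M+1$. The score of $x$ is the second largest $\hat h$ among its trusted branches, or $-\infty$ if there are fewer than two.

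Put $c_0=(q\pi/2)^2$, and let $r$ be the least positive even integer with $(1-qc_0)^{r/2}\le n^{-2}$. Thus $r=\Theta(\log n)$.

\begin{algorithm}
\caption{Backward Probing}
\begin{algorithmic}
\STATE Set $u\leftarrow o$ and $\hat v\leftarrow o$.
\FOR{$n+1$ rounds}
\STATE Score every node within distance $2r$ of $u$ that has not been scored.
\IF{some scored node has a finite score}
\STATE Let $\hat v$ be a scored node with the largest score.
\ENDIF
\STATE If $u\ne\hat v$, move $u$ one step toward $\hat v$.
\ENDFOR
\RETURN $\hat v$
\end{algorithmic}
\end{algorithm}

The algorithm makes at most $n^{A_1}$ probes and branch queries, for a constant $A_1$. A query $(x,y)$ is answered as follows.
\begin{itemize}
\item \emph{With three-state tests.} If $x$ is susceptible, the branch is live exactly when it contains $o$. Otherwise, search the non-susceptible nodes of the branch depth first from $y$, and stop at the first infected node. The answer is correct because the non-susceptible nodes form a connected set.

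\item \emph{With binary tests.} Draw $\lceil n^{B'}e^{\kappa\bar a}\rceil$ independent uniform paths of $3n$ nodes that start at $y$ and lead away from $x$. Test all their nodes, and answer ``live'' if any test is positive. The constant $B'$ is chosen below, and the \emph{age cap} is $\bar a=n$ unless stated otherwise.
\end{itemize}

\section{Performance Analysis}
In this section, ``with high probability'' means with $\Pr$-probability tending to one as $n\to\infty$, uniformly in $t\le n$. The two theorems rely on Lemmas~\ref{lem:probe}--\ref{lem:near}, which are proved afterwards.

Let $\nu\in(0,1]$ be the constant of Lemma~\ref{lem:probe}. We use the following terms.
\begin{itemize}
\item The \emph{excess} of $y$ is $X(y)=h(y)-\nu a_y$ if $y$ is live and $\En(y)\le M+2$. Otherwise $X(y)=-\infty$.
\item A node $y$ is \emph{regular} if it is live, $\En(y)\le M$ and $h(y)\ge\nu a_y-M$.
\item A node is a \emph{beacon} if it has two regular children with delay one. By Lemma~\ref{lem:probe}, $\PP_a(\text{beacon})\ge c_0$ for $a\ge1$.
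\item A node is \emph{near} if it is within distance $3r+1$ of the line.
\item Given the outbreak, $\rho(y)$ is the probability that a uniform infinite descending path starting at $y$ meets $\I$.
\end{itemize}

\begin{thm}\label{thm:upper}
There is a constant $C_*=C_*(g,p,q)$ such that backward probing can be run with at most $n^{C_*}e^{\kappa n}$ binary tests, or with at most $n^{C_*}$ three-state tests, with the following guarantee. For every $\epsilon>0$ there are $d_\epsilon$ and $n_\epsilon$ such that
\[
\Pr\big(d(\hat v,v^*)\le d_\epsilon\big)\ge1-\epsilon\qquad\text{for all }n\ge n_\epsilon\text{ and }t\le n .
\]
\end{thm}
\begin{proof}
We first analyze the \emph{ideal run}, in which every branch query is answered correctly.

{\bf Step 1: Five events.} For suitable constants $K$ and $D$ depending on $\epsilon$, each of the following has probability at least $1-\epsilon/3$.
\begin{itemize}
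\item[$E_1$:] $X(y)\le\nu|y|/2+K$ for all $y\ne v^*$.
\item[$E_2$:] Either $t\le D$, or some beacon $y$ has $T(y)\le D$.
\end{itemize}
For $E_1$, Lemma~\ref{lem:probe} bounds the failure probability by $C\sum_jg^je^{-c(\nu j/2+K)^2}$, which tends to zero as $K\to\infty$. For $E_2$, apply Lemma~\ref{lem:index}(i).

The next three events hold with high probability.
\begin{itemize}
\item[$E_3$:] All estimates $\hat h$ and $\hat\En$ for downward branches have error at most one.
\item[$E_4$:] Every near node $y\neq v^*$ has $X(y)\le\nu r/4$.
\item[$E_5$:] Among any $r/2$ consecutive nodes $x_j$ with $j\ge2$, one has a child off the line that has delay one and is a beacon.
\end{itemize}
Event $E_3$ follows from Hoeffding's inequality, since the averaged quantities lie in $[0,n+1]$. Event $E_4$ follows from Lemma~\ref{lem:near}, since $\PP_a(X>\nu r/4)\le Ce^{-c\log^2n}$.

For $E_5$, fix a candidate index case $x$ and condition on the variables along its path from $v^*$. These determine whether $x\in\I$. If $x\in\I$, each $x_j$ with $j\ge2$ has age at least two. It then has a child of the required kind with probability at least $qc_0$, independently for different $j$. The conditional failure probability is at most $n(1-qc_0)^{r/2}\le1/n$. Now apply Lemma~\ref{lem:index}(ii) with an arbitrarily small $\epsilon$.

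A node has at most one upward branch, so one of its two best trusted branches is downward. On $E_3$ we therefore have
\begin{align}
\mathrm{score}(x)&\le\max_{y\text{ child of }x}\big(\nu a_y+X(y)\big)+1&&\text{for every scored }x,\label{eq:up}\\
\mathrm{score}(x)&\ge\nu a_x-M-2&&\text{for every scored beacon }x.\label{eq:down}
\end{align}

{\bf Step 2: The algorithm follows the line.} Assume $E_3$, $E_4$ and $E_5$. Suppose the positions of $u$ so far are $x_0,\dots,x_i$, where $i+r\le\ell$. By $E_5$, some $x_j$ with $i+r/2<j\le i+r$ has a beacon child with delay one. This child is within distance $2r$ of $x_i$ and has age at least $a_{x_i}+r/2$. By (\ref{eq:down}), its score is at least
\[
\nu a_{x_i}+\nu r/2-M-2 .
\]
By (\ref{eq:up}) and $E_4$, every scored node in the subtree of $x_i$ has score at most $\nu a_{x_i}+\nu r/4+1$. For large $n$, the node $\hat v$ therefore lies outside this subtree, and $u$ moves to $x_{i+1}$. Since $\ell\le n$, some round begins with $|u|\le r$.

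{\bf Step 3: The output is close to the source.} Assume also $E_1$ and $E_2$. Put $d_\epsilon=2D+2(M+K+3)/\nu$, and take $n$ large enough that $r\ge d_\epsilon$. After the first round that begins with $|u|\le r$, all nodes of depth at most $r$ have been scored.

If $t>D$, then by $E_2$ and (\ref{eq:down}) one of them has score at least $\nu(t-D)-M-2$. On the other hand, (\ref{eq:up}), $E_1$ and $a_y\le t-|y|$ give
\[
\mathrm{score}(x)\le\nu t-\nu|x|/2+K+1
\]
for every scored $x$. Hence $|\hat v|\le d_\epsilon$ from this round on.

If $t\le D$, the same conclusion holds. Indeed, $\hat v$ is either $o$ or a node on a path between two infected nodes, so $|\hat v|\le t$.

In both cases $u$ stays within distance $r$ of $v^*$ from then on. In particular, every scored node is within distance $3r$ of the line.

{\bf Step 4: Three-state tests.} By Lemma~\ref{lem:basic}(ii) and a union bound over the nodes of depth at most $n$, with high probability none of them has a finite cluster with more than $Cn$ nodes.

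Consider a depth-first search from $y$. Let $U$ be the union of its final stack and the path from $y$ to $v^*$, so $|U|=O(n)$. The components of the complement of $U$ are subtrees. Any such subtree that the search entered was explored completely and contained no infected node. Its non-susceptible nodes therefore form a finite cluster. So each query costs $O(n^2)$ tests. We abort any search that exceeds this bound, which makes the total number of tests always polynomial.

{\bf Step 5: Binary tests.} Let $A_0$ be the constant of Lemma~\ref{lem:near}. Take $B$ from Lemma~\ref{lem:density} with $A=A_0+A_1+3$. Call a live node $z$ \emph{faint} if $\rho(z)<n^{-B}e^{-\kappa a_z}$. For live $y$, put
\[
\phi(y)=\sum_{z\text{ faint}}w_y(z).
\]
The weights at each level sum to at most one. The branching property stated before Lemma~\ref{lem:probe} therefore gives $\EE_a[\phi\mid\text{live}]\le(n+1)n^{-A}$ for $a\le n$. By Markov's inequality and Lemma~\ref{lem:near}, with high probability every live near node $y\ne v^*$ has $\phi(y)\le n^{-A_1-1}$. In particular, no such node is faint.

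We now examine the queries made while scoring nodes within distance $3r$ of the line. A probe first moves upward, possibly for zero steps, and then only downward. Its upward part stays within distance $3r$ of the line, so its downward part begins at a near node $y$.

{\bf Step 5.a: Downward queries.} The downward part queries the branch with live root $z$ only if it visits the parent of $z$. This has probability at most $gw_y(z)$. So it queries a branch with a faint root with probability at most $g\phi(y)$. All other downward queries concern branches with near roots. By a union bound over the probes, with high probability no downward query concerns a faint root.

{\bf Step 5.b: Upward queries.} Consider a live upward query $(x,y)$. Let $x_i$ be the node of the line closest to $x$, so $d(x,x_i)\le3r$.

If $i+r\le\ell$, then by $E_5$ the branch contains the subtree of a beacon child of some $x_j$ with $i<j\le i+r$. This child is live and near.

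If $i+r>\ell$, then $|x|\le4r$. The branch consists of the strict ancestors of $x$ and the subtrees of their children off the path to $x$. All these children are near. Since the branch is live, one of the ancestors is infected or one of the children is live.

In either case, a path of at most $5r$ steps from $y$ reaches an infected node, or enters a live node that is not faint from its parent.

{\bf Step 5.c: Answering the queries.} All ages are at most $\bar a=n$. So for every live query of the ideal run, a uniform path of $3n$ nodes meets $\I$ with probability at least $g^{-5r}n^{-B}e^{-\kappa\bar a}$. Choose $B'$ with $n^{B'}\ge g^{5r}n^{B+1}$. Each live query is then answered wrongly with probability at most $e^{-n}$. A branch that is not live is never declared live. Hence, using the same coins for the probes, the run with binary tests equals the ideal run except on a further event of vanishing probability.

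The total failure probability is at most $2\epsilon/3+o(1)$, and the number of binary tests is $n^{O(1)}e^{\kappa n}$.
\end{proof}

\begin{thm}\label{thm:tradeoff}
Fix $0<\beta<\kappa$ and $\delta>0$, and let $t\to\infty$. Every detector making at most $e^{\beta t}$ binary tests has error at least $(\alpha(1-\beta/\kappa)-\delta)t$ with probability tending to one. Some detector that knows $t$ and makes at most $e^{\beta t}$ binary tests has error at most $(\alpha(1-\beta/\kappa)+\delta)t$ with probability tending to one.
\end{thm}
\begin{proof}
The first statement follows from Theorem~\ref{thm:lower}. For the second, fix a small $\eta>0$ and set
\[
n=t,\qquad \bar a=(\beta/\kappa-\eta)t,\qquad L=\lfloor\alpha(\bar a-2\eta t)\rfloor,\qquad L'=\lfloor\alpha(\bar a-\eta t)\rfloor .
\]
Run $L$ rounds of backward probing with age cap $\bar a$, and output $u$. This takes $t^{O(1)}e^{\kappa\bar a}\le e^{\beta t}$ tests for large $t$.

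Lemma~\ref{lem:index}(iii) and $T(o)\le t<T(o)+R_o$ give $\ell=\alpha t+o(t)$ and $a_{x_j}=j/\alpha+o(t)$ in probability, uniformly in $j$. So with high probability $L'+r\le\ell$ and $a_{x_{L'}}\le\bar a$. By Step 2 above, which uses only $E_3$, $E_4$ and $E_5$, the ideal run outputs $x_L$. Its error is
\[
\ell-L=\alpha(1-\beta/\kappa+3\eta)t+o(t).
\]

It remains to check that the smaller age cap suffices. All scored nodes lie in the subtree of $x_{L+2r}$. When a probe moving up the line reaches a node with a live child off the line, it continues upward with probability at most $1/2$. By $E_5$, it reaches $x_{L'-r}$ with probability at most $2^{-c\eta t/\log t}$. With high probability, no probe does so. All live nodes used in Steps 5.a and 5.b then lie in the subtree of $x_{L'}$, so their ages are at most $\bar a$ and Step 5.c applies. Choosing $\eta$ small completes the proof.
\end{proof}

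We now prove the three lemmas. We use the following \emph{branching property}. Under $\PP_a(\cdot\mid\text{live})$, reveal the root's variable $R$, the delays of its children, and the set $J$ of its live children. These data determine whether the root is live. The subtrees of the nodes $y\in J$ are therefore conditionally independent, with laws $\PP_{a_y}(\cdot\mid\text{live})$. Moreover,
\begin{equation}\label{eq:split}
\PP_a(|J|\ge2\mid\text{live})\ge c_2:=(q\pi)^2\qquad\text{for }a\ge1,
\end{equation}
while $J=\emptyset$ for $a=0$.

\begin{lemma}\label{lem:probe}
There are constants $\nu\in(0,1]$ and $M$ such that, for all $a\ge0$ and $s\ge0$,
\[
\PP_a(\text{regular}\mid\text{live})\ge\tfrac12,\qquad \PP_a(X>s)\le Ce^{-cs^2}.
\]
\end{lemma}
\begin{proof}
We write $h$, $w$ and $\En$ for the quantities at the root.

{\bf Step 1:} Let $J_\infty$ be the set of children of the root with finite delay and infinite cluster. Let $1/\nu$ be the expected average delay over $J_\infty$, given $J_\infty\ne\emptyset$.

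For a live node $z$ with live children, let $\xi_z$ be one minus $\nu$ times the average delay of those children. For a live node with no live child, let $\xi_z=-\nu a_z$. Along a probe, the delays and the age of the last node sum to $a$. Averaging over the probe gives
\begin{equation}\label{eq:sum}
h-\nu a=\sum_zw(z)\xi_z .
\end{equation}
We have $\xi_z\le1$ and $|\xi_z|\le1+R_z$, because finite delays are at most $R_z$ and a live node with no live child has $a_z<R_z$.

{\bf Step 2:} Let $\bar\xi(a)=\EE_a[\xi\mid\text{live}]$ at the root. By Lemma~\ref{lem:basic}(ii), outside an event of probability $Ce^{-ca}$ we have $R\le a/2$ and no live child has a finite cluster. In that case $J=J_\infty$, and the root is live exactly when $J_\infty\ne\emptyset$. The choice of $\nu$ and the Cauchy--Schwarz inequality now give $|\bar\xi(a)|\le Ce^{-ca}$. Ages strictly decrease along a probe, so
\begin{equation}\label{eq:drift}
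\sum_zw(z)|\bar\xi(a_z)|\le\sum_{j\ge0}|\bar\xi(j)|\le C .
\end{equation}

{\bf Step 3:} Work under $\PP_a(\cdot\mid\text{live})$, and reveal the live nodes in breadth-first order. The values $w(z)$ and $a_z$ are known before $z$ is processed. By the branching property,
\[
W=\sum_zw(z)\big(\xi_z-\bar\xi(a_z)\big)
\]
is the final value of a martingale with boundedly many steps.

If $z$ has $j\ge1$ live children, their squared weights sum to $w(z)^2/j$. By (\ref{eq:split}), the expected sum of squared weights thus shrinks by a factor $1-c_2/2$ at each level. Hence $\EE\En\le2/c_2$, and $\EE W^2\le C\,\EE\En\le C$. With (\ref{eq:sum}), (\ref{eq:drift}) and Markov's inequality, this proves the first claim for large $M$.

{\bf Step 4:} Conditionally on the past, $Y=\xi_z-\bar\xi(a_z)$ is centered, is at most $C$, and has variance at most $C$. It follows that $\EE e^{uY}\le e^{C'u^2}$ for all $u\ge0$ and a constant $C'$. For $u\le1$ use $e^x\le1+x+e^Cx^2$ for $x\le C$, and for $u\ge1$ use $Y\le C$.

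Consequently $\EE\exp(uW-C'u^2\En)\le1$. Optimizing over $u$ gives
\[
\PP_a(W>s,\ \En\le M+2\mid\text{live})\le\exp\Big(-\frac{s^2}{4C'(M+2)}\Big).
\]
The second claim follows from (\ref{eq:sum}) and (\ref{eq:drift}).
\end{proof}

\begin{lemma}\label{lem:density}
For every $A>0$ there is $B$ such that, for all large $n$ and all $0\le a\le n$,
\[
\PP_a\big(\rho<n^{-B}e^{-\kappa a}\mid\text{live}\big)\le n^{-A}.
\]
\end{lemma}
\begin{proof}
{\bf Step 1: A first moment.} Measure times from the infection of the root. Let
\[
k=\lceil(a+1)/\mu\rceil\le n+1,\qquad\sigma=\lceil k\mu\rceil>a,\qquad\Gamma=e^{k(\Lambda_*-\theta_*\mu)}\ge1 .
\]
Let $Z$ count the nodes of depth $k$ with infection time $\sigma$ whose ancestor at each depth $j\le k$ is infected by time $j\mu+1$. By Lemma~\ref{lem:basic}(i), $\rho\ge g^{-k}Z$.

The tilted law $\tilde\PP(\omega=j)=ge^{\theta_*j-\Lambda_*}\PP(\omega=j)$ is geometric with mean $\mu$. Let $S_j$ be the partial sums of independent variables with this law. The local limit theorem gives $\tilde\PP(S_k=\sigma)\ge ck^{-1/2}$. (When $p=1$, this probability equals one.) Every sequence of $k$ increments with sum $\sigma$ has a cyclic shift for which $S_j\le j\sigma/k\le j\mu+1$ for all $j$: start just after a maximum of $S_j-j\sigma/k$. By exchangeability,
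\[
\EE_aZ\ge e^{k\Lambda_*-\theta_*\sigma}\,k^{-1}\,\tilde\PP(S_k=\sigma)\ge ck^{-3/2}\Gamma .
\]

{\bf Step 2: A second moment.} Condition on a given node $y$ being counted. Any other counted node lies in the subtree of one of fewer than $gk$ nodes $z$ that branch off the path to $y$. If $z$ has depth $j$, this requires $T(z)\le j\mu+1$. Given such a value of $T(z)$, Markov's inequality bounds the expected number of counted nodes in its subtree by
\[
e^{(k-j)\Lambda_*+\theta_*(T(z)-\sigma)}\le e^{\theta_*}e^{(k-j)(\Lambda_*-\theta_*\mu)}\le e^{\theta_*}\Gamma .
\]
So $\EE_aZ^2\le Ck\Gamma\,\EE_aZ$, and the Paley--Zygmund inequality gives $\PP_a(Z\ge\EE_aZ/2)\ge ck^{-5/2}$. By (\ref{eq:identity}), $g^{-k}\Gamma=e^{-k\mu\kappa}\ge ce^{-\kappa a}$. Hence, for large $n$,
\begin{equation}\label{eq:seed}
\PP_a\big(\rho\ge n^{-2}e^{-\kappa a}\mid\text{live}\big)\ge n^{-3}\qquad\text{for all }a\le n .
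\end{equation}

{\bf Step 3: Amplification.} Define
\[
f_j=\max_{0\le a\le n}\PP_a\big(\rho<g^{-j}n^{-2}e^{-\kappa a}\mid\text{live}\big).
\]
An infected root has $\rho=1$. Any other live root has a live child, and $\rho\ge\rho(y)/g$ for each such child $y$. Children are younger than the root. The branching property and (\ref{eq:split}) therefore give $f_{j+1}\le(1-c_2)f_j+c_2f_j^2$, which implies
\[
\frac{f_{j+1}}{1-f_{j+1}}\le\frac1{1+c_2}\cdot\frac{f_j}{1-f_j}.
\]
By (\ref{eq:seed}), $f_j\le n^3(1+c_2)^{-j}$. Taking $j$ to be a sufficiently large multiple of $\log n$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:near}
There is a constant $A_0$ such that the following holds. If a property, which may depend on $n$, has $\PP_a$-probability at most $n^{-A_0}$ for all $0\le a\le n$, then with high probability no near node has it.
\end{lemma}
\begin{proof}
Call $y\ne v^*$ \emph{flagged} if it, or a descendant at most $3r+1$ levels below it, has the property. Since $r=O(\log n)$, we can choose $A_0$ so that
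\[
\PP_a(\text{flagged})\le g^{3r+2}n^{-A_0}\le n^{-4}.
\]
If a near node has the property, then a child of $v^*$ or a node of the line is flagged. The first event has probability $O(n^{-4})$. For the second, the Cauchy--Schwarz inequality, Lemma~\ref{lem:basic}(iii) and (\ref{eq:spine}) give
\[
\sum_{y\ne v^*}\EE\big[|\I(y)|;\ y\text{ flagged}\big]\le Cn^{-2}\sum_{1\le|y|\le t}\EE m^{t-T(y)}\le Cn^{-1}m^t .
\]
Now apply Lemma~\ref{lem:index}(ii) with an arbitrarily small $\epsilon$.
\end{proof}

\section{Examples}
Take $g=3$ and $p=q=1/2$. Then $m=7/4$, $\lambda=3/4$ and $g^q\lambda^\lambda>1$. The expected number of infected nodes is of order $(7/4)^t$, and constant error costs $(4/3)^t$ binary tests up to a polynomial factor.

For $g=20$, $p=1/2$ and $q=1/10$, we have $gq=2$ but $g^q\lambda^\lambda\approx0.97$. Here the maximum in (\ref{eq:kappa}) is attained in the interior, and $\kappa>\log(1/\lambda)$.

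For $p=1$, we have $m=gq$ and $e^\kappa=1/q$. The ratio $\kappa/\log m$ tends to infinity as $q$ decreases to $1/g$. So no fixed power of the expected number of infected nodes bounds the number of binary tests needed throughout the range $gq>1$.

\section{Conclusion}
On a regular tree, starting from one random case and with known parameters, the constant-distance guarantee of \cite{ZY} can be kept while reading $e^{\kappa t}$ entries of the snapshot, up to a polynomial factor and given the age. No detector can keep it while reading $o(e^{\kappa t})$ entries. The exponential cost comes from the assumption that recovered nodes look susceptible, since three-state tests reduce it to a polynomial. We have not determined the optimal polynomial factor for either kind of test. The lower bound also relies on there being a single index case, because independently reported cases could reveal the old branches that the tests must otherwise find.

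\appendices
\section{Notation Table}
\begin{center}
\begin{tabular}{c|l}
\hline
$q,\ p$ & infection and recovery probabilities\\
$b,\ \lambda,\ m$ & $(1-p)(1-q)$, $b+q$ and $b+gq$\\
$\kappa,\ \alpha$ & test exponent and speed along the line\\
$v^*,\ o,\ \hat v$ & source, index case and output\\
$x_0,\dots,x_\ell$ & the line from $o$ to $v^*$\\
$\omega_x,\ R_x$ & delay and infectious period of $x$\\
$T(x),\ a_x$ & infection time and age of $x$\\
$\I,\ \I(x)$ & infected nodes, and those in the subtree of $x$\\
$\PP_a$ & law of a subtree whose root has age $a$\\
$h,\ w,\ \En$ & mean length, visit probabilities and mean overlap of probes\\
$\rho(y)$ & probability that a uniform descending path from $y$ meets $\I$\\
$n,\ r,\ \bar a$ & bound on $t$, search scale and age cap\\
\hline
\end{tabular}
\end{center}

\end{document}
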